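\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\cL{{\cal L}}
\def\cM{{\cal M}}
\def\bX{\boldsymbol{X}}
\def\be{\boldsymbol{e}}
\def\bbeta{\boldsymbol{\beta}}
\def\one{\boldsymbol{1}}
\def\hmu{\widehat{\mu}}
\def\heta{\widehat{\eta}}
\def\Beweis{\small}
\def\EndProof{\hfill{\scriptsize $\Box$}\par\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{{\sc The Balance Property:\\ When Is GLM Risk Sharing Actuarially Fair?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A generalized linear model (GLM) fitted under the balance constraint distributes the observed total loss among the policyholders. W\"uthrich (2026) proposed this allocation as an ex-post risk sharing rule. We ask when the rule is actuarially fair, meaning that all participants pay their own expected losses on average. We allow for any exponential dispersion family, any link and any finite tariff with more cells than parameters. Exactly two models can be fair in arbitrarily large pools: the Gaussian model with identity link, and the Poisson model with log link, the latter only for a null set of case weights. We also determine the variance functions for which a canonical link can remove the leading term of the cross-subsidy. Finally, we give standard tariffs on which a simple intercept shift is fairer than constrained maximum likelihood by one order in the pool size.
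\end{abstract}

\section{Introduction}

A fitted model has the {\it balance property} if its prices add up to the observed losses. By Nelder--Wedderburn \cite{Nelder}, this is true for maximum likelihood estimation (MLE) in a generalized linear model (GLM) with canonical link. For other links, Lindholm--W\"uthrich \cite{LW} compared two corrections, quasi-MLE and simple post-processing (SPP) of the intercept. W\"uthrich \cite{W} showed that MLE under the balance side constraint (SC) is asymptotically at least as accurate as both. He also proposed to use the SC fit as an ex-post risk sharing rule, and he argued that it can be regarded as fair under the canonical link, because it charges the estimated systematic part of each loss. A further balance correction, inspired by risk sharing, is given in Denuit et al.~\cite{DRW}.

In risk sharing, fairness also has a technical meaning. A rule is {\it actuarially fair} if every participant's expected contribution equals that participant's expected loss. This is one of the axioms of Jiao et al.~\cite{Jiao}, and it is necessary for the convex order improvement enjoyed by the conditional mean rule of Denuit--Dhaene \cite{DD}. The balance property gives the equality for the pool as a whole, but it does not exclude systematic transfers between tariff cells. We ask for which GLMs the SC rule has no such transfers.

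Theorem \ref{main} gives the answer. Unless every tariff cell has its own parameter, fairness in arbitrarily large pools forces the Gaussian model with identity link or the Poisson model with log link. In particular, it fails for gamma, inverse Gaussian, compound Poisson--gamma, negative binomial and binomial responses under every link, including the canonical one.

Statistically, the question is when fitted means are exactly unbiased. The closest result known to us is Mano \cite[Theorem 2.9]{Mano}: in a graphical log-linear model for counts with unit weights, the fitted means are the best unbiased estimators if and only if the graph is decomposable. There, the distribution and the link are fixed, whereas we determine both, for an arbitrary design. The leading bias term of the unconstrained MLE in a GLM is given in Cordeiro--McCullagh \cite{CM}, and its interpretation as a curvature goes back to Amari \cite{Amari}. This term does not settle the question, because it can vanish in other families as well; see Theorem \ref{canonical}.

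The proof has three steps. First, the side constraint produces a bias of its own, which rules out all but a one-parameter family of links. Second, fairness implies a polynomial differential equation for the variance function. Third, fairness is an algebraic condition on the initial values of this equation. Therefore it passes to a few limiting models, which we can exclude directly.

\section{The risk sharing rule}

A {\it tariff} consists of $n$ cells with distinct covariates $\bX_i\in\{1\}\times\R^q$, spanning $\R^{q+1}$, and case weights $W_i>0$. Both are deterministic. Participants with equal covariates are merged into one cell, which does not change the fit. The tariff is {\it saturated} if $n=q+1$.

The responses $Y_1,\ldots,Y_n$ are independent and belong to an exponential dispersion family (EDF) with steep cumulant function $\kappa$, canonical link $h=(\kappa')^{-1}$ and variance function $V=\kappa''\circ h$. The $j$-th cumulant of $Y_i$ is $(\varphi/W_i)^{j-1}\kappa^{(j)}(h(\E[Y_i]))$. Replicating the pool $k$ times amounts to replacing the dispersion $\varphi$ by $\varphi/k$, so large pools correspond to $\varphi\to0$.

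The link $g$ is a smooth function on the open mean domain with $g'>0$. We set $\mu=g^{-1}$ and $\theta=h\circ g^{-1}$. {\it Products and functions of vectors are always taken componentwise.} The linear predictors and the mean vectors of the GLM are
\begin{equation*}
\cL=\left\{(\bbeta^\top\bX_i)_{i=1}^n:\ \bbeta\in\R^{q+1}\right\},
\qquad
\cM=\left\{\mu(\eta):\ \eta\in\cL,\ \text{all $\eta_i$ in the range of $g$}\right\}.
\end{equation*}
We use the scalar product $\langle x,y\rangle=\sum_iW_ix_iy_i$, and $Q$ is the orthogonal projection onto $\cL^\perp$. The space $\cL$ contains $\one=(1,\ldots,1)^\top$ and separates the cells. If it is closed under squaring, it is an algebra and therefore equal to $\R^n$. Hence,
\begin{equation}\label{squares}
\text{in a non-saturated tariff there is $u\in\cL$ with $Q(u^2)\neq0$.}
\end{equation}

The {\it SC rule} charges cell $i$ the amount $W_i\hmu_i$, where
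\begin{equation}\label{SC}
\hmu~\in~\mathop{\rm arg\,min}_{x\in\cM:\ \langle\one,x\rangle=\langle\one,Y\rangle}\ \sum_{i=1}^nW_i\Big(\kappa(h(x_i))-Y_i\,h(x_i)\Big).
\end{equation}
Ties may be broken in any measurable way. If the minimum is not attained, $\hmu$ may be any balanced vector in the closure of $\cM$. Our negative results hold for all such choices. We assume that $\E[|\hmu|^2]$ stays bounded as $\varphi\to0$ for each true mean vector. For non-negative claims this is automatic, because $0\le W_i\hmu_i\le\langle\one,Y\rangle$.

\begin{defi}[actuarial fairness]
The rule is fair at $\varphi$ if, under dispersion $\varphi$, we have $\E[\hmu]=\E[Y]$ for every true mean vector in $\cM$. It is fair if it is fair at each member of some sequence $\varphi\to0$.
\end{defi}

Fairness is required on all of $\cM$ because the pool does not know the true parameter. In a saturated tariff, $\hmu=Y$ is trivially fair.

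\section{Expansion of the cross-subsidy}

We introduce the functions
\begin{equation*}
v=\mu'\theta',\qquad f=1/\theta',\qquad a=\mu''/\mu',\qquad b=\theta''/\theta'=-f'/f,\qquad m=a+b=v'/v.
\end{equation*}
The second and third unit cumulants, as functions of the linear predictor, are $\kappa_2=\mu'/\theta'$ and $\kappa_3=\kappa_2'/\theta'$. For given $\eta\in\cL$, let $[x,y]=\langle v(\eta)x,y\rangle$ be the Fisher scalar product, and let $\Pi$ be the $[\cdot,\cdot]$-orthogonal projection onto $\cL$. We split
\begin{equation*}
f(\eta)=t+\nu,\qquad t=\Pi f(\eta),\qquad \nu=(I-\Pi)f(\eta).
\end{equation*}
Note that $t\neq0$, because $[\one,f(\eta)]>0$.

\begin{lemma}\label{expansion}
Fix the true mean $\mu(\eta)\in\cM$. For $Y$ near $\mu(\eta)$ we have $\hmu=F(Y)$ with a smooth function $F$. Moreover,
\begin{equation}\label{bias}
\E[\hmu]-\mu(\eta)=\varphi\,B_1(\eta)+\varphi^2B_2(\eta)+O(\varphi^{5/2}),
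\end{equation}
where, with all derivatives taken at $\mu(\eta)$,
\begin{equation}\label{B12}
B_1=\sum_i\frac{\kappa_2(\eta_i)}{2W_i}\,\partial_i^2F,
\qquad
B_2=\sum_i\frac{\kappa_3(\eta_i)}{6W_i^2}\,\partial_i^3F+\sum_{i,j}\frac{\kappa_2(\eta_i)\kappa_2(\eta_j)}{8W_iW_j}\,\partial_i^2\partial_j^2F.
\end{equation}
\end{lemma}

{\Beweis\noindent
{\bf Proof of Lemma \ref{expansion}.}
For data $y$ near $\mu(\eta)$, the objective in \eqref{SC} equals $\sum_iW_i\int_{y_i}^{x_i}(s-y_i)/V(s)\,ds$ up to a constant. As $y\to\mu(\eta)$, this stays bounded away from zero for $x$ outside any fixed box around $\mu(\eta)$. It tends to zero at the balanced vector obtained by shifting the intercept of $\eta$. Since $\cM$ meets small closed boxes in compact sets, minimizers $\mu(\heta)$ exist and converge to $\mu(\eta)$. They satisfy
\begin{equation}\label{KKT}
\big\langle u,\theta'(\heta)(y-\mu(\heta))\big\rangle=\lambda\,\langle u,\mu'(\heta)\rangle\quad\text{for all }u\in\cL,
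\qquad \langle\one,y-\mu(\heta)\rangle=0,
\end{equation}
and $u=\one$ shows that $\lambda\to0$. Write $y=\mu(\eta)+\mu'(\eta)\zeta$, and let $\delta$ be the linear part of $\heta-\eta$. The linearization of \eqref{KKT} is $\Pi(\zeta-\delta)=\lambda t$ and $[f(\eta),\zeta-\delta]=0$. It has the unique solution
\begin{equation}\label{delta}
\delta=\Pi\zeta+\sigma t,\qquad \sigma=-\lambda=[\nu,\zeta]/[t,t].
\end{equation}
The implicit function theorem now gives $F$. We expand $F$ to fourth order and use independence and $\E[|Y-\mu(\eta)|^5]=O(\varphi^{5/2})$. The probability that $Y$ leaves a fixed neighborhood of $\mu(\eta)$ is exponentially small in $1/\varphi$, so this event is negligible by the Cauchy--Schwarz inequality.
\EndProof}

We call the rule {\it $1$-fair} if $B_1\equiv0$, and {\it $2$-fair} if $B_1\equiv B_2\equiv0$. By \eqref{bias}, a fair rule is $2$-fair. We will use that $B_1$ is the expectation of the quadratic Taylor term of $F$ when $\zeta$ is centered with $\E\big[[x,\zeta][x',\zeta]\big]=[x,x']$ for all $x,x'\in\R^n$. Under this law, $\Pi\zeta$ and $(I-\Pi)\zeta$ are uncorrelated.

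\section{The side constraint and the link}

Our first result says that the SC rule can only be $1$-fair if its side constraint is not binding.

\begin{theo}\label{link}
If the SC rule of a non-saturated tariff is $1$-fair, then $f$ is affine. Equivalently, $g$ is an affine function of $h$ or of $e^{ch}$ for some $c\neq0$. In this case $b'=b^2$, and $\lambda=0$ in \eqref{KKT}.
\end{theo}

The links $e^{ch}$ include the power links of the Poisson model, for which automatic balance is classical.

\medskip

{\Beweis\noindent
{\bf Proof of Theorem \ref{link}.}
Fix $\eta$, and choose $u\in\cL$ with $\langle u,\mu'(\eta)\rangle=0$. For $\heta$ near $\eta$ set
\begin{equation*}
c(\heta)=\frac{\langle u,\mu'(\heta)\rangle}{\langle\one,\mu'(\heta)\rangle},
\qquad G(\heta)=\big(u-c(\heta)\one\big)\,\theta'(\heta).
\end{equation*}
Testing \eqref{KKT} with $u-c(\heta)\one$ removes the multiplier and gives $\langle G(\heta),y-F(y)\rangle=0$. We take the expectation of the quadratic Taylor term of this identity. With $\partial_t$ denoting the derivative in direction $t$, and likewise for $\delta$, this gives
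\begin{equation*}
\langle G(\eta),B_1(\eta)\rangle=\E\Big[\big\langle\partial_\delta G(\eta),\,\mu'(\eta)(\zeta-\delta)\big\rangle\Big].
\end{equation*}
By \eqref{delta}, the vector $\zeta-\delta=(I-\Pi)\zeta-\sigma t$ is uncorrelated with $\Pi\zeta$, and
\begin{equation*}
\E[\sigma(\zeta-\delta)]=\frac{1}{[t,t]}\left(\nu-\frac{[\nu,\nu]}{[t,t]}\,t\right).
\end{equation*}
Since $c(\eta)=0$, we have $\partial_tG=\theta'(\eta)\big(b(\eta)ut-(\partial_tc)\one\big)$. Thus, $B_1(\eta)=0$ implies
\begin{equation*}
\left[\,b(\eta)\,u\,t-(\partial_tc)\one,\ \nu-\frac{[\nu,\nu]}{[t,t]}\,t\,\right]=0.
\end{equation*}
Using $[\one,\nu]=0$ and $b(\eta)t=-f'(\eta)-b(\eta)\nu$, we obtain
\begin{equation}\label{drift}
[\,u f'(\eta),\,\nu\,]=O(|\nu|^2),
\end{equation}
locally uniformly in $\eta$ and for bounded $u$.

Take any $\eta_0$ in the range of $g$, and $u_0\in\cL$ with $Q(u_0^2)\neq0$. Let $\eta=\eta_0\one+su_0$ with $s\to0$, and let $u=u_0-c_s\one$, where the bounded constant $c_s$ makes $\langle u,\mu'(\eta)\rangle=0$. The operator $I-\Pi=Q+O(s)$ annihilates $\cL$. Hence,
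\begin{equation*}
\nu=\tfrac12s^2f''(\eta_0)\,Q(u_0^2)+O(s^3),
\qquad
(I-\Pi)(uf'(\eta))=sf''(\eta_0)\,Q(u_0^2)+O(s^2).
\end{equation*}
Then \eqref{drift} reads $\frac12s^3v(\eta_0)f''(\eta_0)^2\langle Q(u_0^2),Q(u_0^2)\rangle=O(s^4)$, so $f''(\eta_0)=0$.

Thus, $f=d\eta/d\theta$ is affine in $\eta$. This gives the stated links, and $b'=(f'/f)^2=b^2$. Finally, $f(\heta)\in\cL$, and testing \eqref{KKT} with this vector gives $\lambda\langle f(\heta),\mu'(\heta)\rangle=0$, that is, $\lambda=0$.
\EndProof}

\section{The variance function}

Throughout this section the tariff is fixed and non-saturated. For a vector of weights $w$ define
\begin{equation*}
{\cal G}_w=\sum_jw_j\bX_j\bX_j^\top,\qquad
Z_{ij}(w)=\bX_i^\top{\cal G}_w^{-1}\bX_j,\qquad
z_i(w)=Z_{ii}(w),\qquad
(K_wx)_i=\sum_jZ_{ij}(w)^2w_jx_j.
\end{equation*}
Expanding the inverse matrix gives
\begin{equation}\label{zexp}
z(w(\one+x))=z(w)-K_wx+R_w(x,x)+O(|x|^3),
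\end{equation}
with a symmetric bilinear map $R_w$. We write $K=K_W$, $R=R_W$ and $z^0=z(W)$. For an orthonormal basis $(u_k)_k$ of $\cL$ we have $Kx=\sum_{k,l}\langle u_ku_l,x\rangle u_ku_l$. Hence, $K$ is self-adjoint and positive semi-definite, and
\begin{equation}\label{range}
{\rm range}(K)={\rm span}\{u^2:\ u\in\cL\}\ \supsetneq\ \cL .
\end{equation}

\subsection{Complex models}

By Theorem \ref{link}, we may assume that $\mu$ and $\theta$ are analytic and that $F$ solves the unconstrained score equations. These make sense without an underlying distribution, and we will need this freedom.

A {\it model} is a pair $(a,b)$ of holomorphic functions on a disc in $\C$. It determines $\mu$ and $\theta$ up to affine maps. Let $\cL_\C$ be the complex span of $\cL$, and extend the scalar products bilinearly. For $\eta_0$ in the disc and $y$ near $\mu(\eta_0)\one$, define $F(y)=\mu(\heta)$ by the local solution $\heta\in\cL_\C$ of
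\begin{equation}\label{score}
\big\langle u,\theta'(\heta)(y-\mu(\heta))\big\rangle=0\qquad\text{for all }u\in\cL.
\end{equation}
Define $B_1$ and $B_2$ by \eqref{B12}. For $j=1,2$, the model is {\it $j$-fair} if $B_1,\ldots,B_j$ vanish on $\cL_\C$ near $\eta_0\one$. By analytic continuation this does not depend on $\eta_0$. It does not depend on the choice of $\mu$ and $\theta$ either, because affine changes multiply each $B_j$ by a non-zero constant. We use the following three facts.

\begin{itemize}
\item[(F1)] {\it Rescaling.} For $c\neq0$, the model $\big(c\,a(c\eta+c'),\,c\,b(c\eta+c')\big)$ is $j$-fair if $(a,b)$ is. Indeed, since $\one\in\cL$, this is a reparametrization.

\item[(F2)] {\it Algebraicity.} Consider the models that solve a given autonomous polynomial system of differential equations. The initial values of the $j$-fair ones form an algebraic set. To see this, normalize $\eta_0=0$, $\mu(0)=0$ and $\mu'(0)=\theta'(0)=1$. The Jacobian of \eqref{score} at the origin then does not depend on the model. So each Taylor coefficient of $F$, $B_1$ and $B_2$ is a polynomial in finitely many derivatives of $a$ and $b$ at $0$, and these are polynomials in the initial values.

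\item[(F3)] {\it First order condition.} A model is $1$-fair if and only if
\begin{equation}\label{first}
a(\eta)\,z\big(Wv(\eta)\big)\in\cL_\C\qquad\text{for all $\eta\in\cL_\C$ near $\eta_0\one$.}
\end{equation}
This is the classical bias computation; see Cordeiro--McCullagh \cite{CM}. By \eqref{score}, the linear term of $\heta-\eta$ is $\delta=\Pi\zeta$, and the quadratic term is $\delta_2=\Pi\big(b\,\delta(\zeta-\delta)-a\delta^2/2\big)$. The quadratic term of $F$ is $\mu'(\delta_2+a\delta^2/2)$. From $\E[\delta(\zeta-\delta)]=0$ and $\E[\delta^2]=z(Wv)$ we get $B_1=\frac12\mu'\,(I-\Pi)\big(a\,z(Wv)\big)$. For complex models, $\E$ denotes the same formal contraction.
\end{itemize}

\subsection{A differential equation}

\begin{lemma}\label{ODE}
There are real constants, depending only on the tariff, such that one of the following two equations is satisfied by all $1$-fair models with $a\not\equiv0$ and $m=a+b\not\equiv0$:
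\begin{eqnarray}
a'&=&\alpha_0\,am,\label{ODE1}\\
a''&=&\alpha_1\,a'm+\alpha_2\,am'+\alpha_3\,am^2,\qquad\text{with }\ 0<\alpha_1\le2,\quad 0<\alpha_2\le1.\label{ODE2}
\end{eqnarray}
\end{lemma}

{\Beweis\noindent
{\bf Proof of Lemma \ref{ODE}.}
We may assume that such a model exists. Insert $\eta=\eta_0\one+su$, with $u\in\cL$, into \eqref{first}. Apply \eqref{zexp} to $v(\eta)/v(\eta_0)=\one+smu+\frac12s^2(m'+m^2)u^2+O(s^3)$. The coefficients of $s$ and $s^2$ give, at every $\eta_0$,
\begin{eqnarray}
a'\,Q(z^0u)&=&am\,QKu,\label{order1}\\
a''\,Q(z^0u^2)&=&2a'm\,Q(u\,Ku)+a(m'+m^2)\,QK(u^2)-2am^2\,QR(u,u).\label{order2}
\end{eqnarray}
If $Q(z^0u)\neq0$ for some $u\in\cL$, then \eqref{order1} gives \eqref{ODE1}.

Otherwise $z^0\cL\subset\cL$, and \eqref{order1} gives $K\cL\subset\cL$. Both $K$ and multiplication by $z^0$ are self-adjoint, so they commute with $Q$. The matrix $I-Q$ has entries $Z_{ij}(W)W_j$. Hence, $Z_{ij}(W)=0$ unless $z^0_i=z^0_j$, and multiplication by $z^0$ also commutes with $K$. Choose an orthonormal basis $(u_k)_k$ of $\cL$ of joint eigenvectors, with $Ku_k=\ell_ku_k$. By \eqref{squares}, there are $k,l$ with $x=Q(u_ku_l)\neq0$. Then $u_k$, $u_l$ and $x$ are supported on one level set $\{i:z^0_i=c\}$, with $c>0$. Polarize \eqref{order2} at $(u_k,u_l)$ and take the scalar product with $x$. This gives \eqref{ODE2} with
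\begin{equation*}
\alpha_1=\frac{\ell_k+\ell_l}{c},\qquad\alpha_2=\frac{\langle Kx,x\rangle}{c\,\langle x,x\rangle}.
\end{equation*}
By \eqref{range}, the vectors $u_k$, $u_l$ and $x$ lie in the range of $K$, where $K$ is positive definite. Thus, $\alpha_1,\alpha_2>0$. Finally, $K$ has non-negative entries and row sums $z^0$. Therefore $\langle Ky,y\rangle\le\langle z^0y,y\rangle$ for all $y\in\R^n$, which gives the upper bounds.
\EndProof}

\subsection{Power models}

We first treat the models that are invariant under rescaling. They include Tweedie's family $V(x)=x^p$, $p>1$, with canonical link, for which $k=p/(p-1)$ below.

\begin{lemma}\label{power}
Consider models on a disc around $\eta_0=1$.
\begin{itemize}
\item[(a)] Let $a=c/\eta$ and $v=\eta^{-k}$, with complex $c\neq0$ and $k\neq1$. This model is not $1$-fair.
\item[(b)] The model $a=-1/\eta$, $b=0$ is not $2$-fair.
\end{itemize}
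\end{lemma}

{\Beweis\noindent
{\bf Proof of Lemma \ref{power}.}
In both cases, with $k=1$ in (b), condition \eqref{first} reads
\begin{equation}\label{powercond}
z(W\eta^{-k})/\eta\in\cL_\C.
\end{equation}
Since $n>q+1$, there is a linear relation $\sum_jd_j\bX_j=0$ with $d\neq0$.

\smallskip
{\it Step 1: $k$ is not an integer.} Apply the relation to \eqref{powercond} and multiply by the determinant of ${\cal G}_{W\eta^{-k}}$. The Cauchy--Binet formula gives
\begin{equation*}
\sum_{J\subset\{1,\ldots,n\},\ |J|=q}\ \Big(\prod_{j\in J}W_j\eta_j^{-k}\Big)\ \sum_i\frac{d_i\det(\bX_J,\bX_i)^2}{\eta_i}=0.
\end{equation*}
The hyperplanes $\{\eta_j=0\}$ of $\cL_\C$ are distinct. Analytic continuation around the $j$-th one multiplies the terms with $j\in J$ by $e^{-2\pi{\rm i}k}\neq1$ and fixes the others. These operations separate the sets $J$, so each inner sum vanishes. Comparing poles gives $d_i\det(\bX_J,\bX_i)=0$ for all $i$ and $J$. Every $\bX_i$ belongs to a basis, so $d=0$, a contradiction.

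\smallskip
{\it Step 2: a convexity property for integer $k$.} Now \eqref{powercond} is a rational identity, so it holds for all $\eta\in\cL$ with positive components. In Steps 2 and 4 we only assume that the $\bX_i$ are pairwise non-proportional, that they span, and that a positive $\eta\in\cL$ exists. Fix such a vector, $\eta_i=\bbeta^\top\bX_i$. By \eqref{powercond} there is a linear form $u$ such that the points $\bX_i/\eta_i$ are zeros of
\begin{equation*}
x\mapsto x^\top{\cal G}_{W\eta^{-k}}^{-1}\,x-u(x)\qquad\text{on the hyperplane }\{\bbeta^\top x=1\}.
\end{equation*}
This function is strictly convex. Hence, no three of the $\bX_i$ are linearly dependent. Moreover, its tangent at $\bX_i/\eta_i$ provides, for each $i$, a vector
\begin{equation}\label{exposed}
\eta^*\in\cL\qquad\text{with}\qquad\eta_i^*=0\quad\text{and}\quad\eta_j^*>0\ \text{ for all }j\neq i.
\end{equation}

\smallskip
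{\it Step 3: integers $k\le0$.} Choose $i$ with $d_i\neq0$, and let $\eta\to\eta^*$ through positive vectors. The $\bX_j$, $j\neq i$, span, so ${\cal G}_{W\eta^{-k}}$ has a positive definite limit. In $\sum_jd_jz_j/\eta_j=0$, exactly one term is then unbounded, a contradiction.

\smallskip
{\it Step 4: integers $k\ge2$.} We show by induction on the dimension that \eqref{powercond} forces the $\bX_i$ to be a basis. In dimension one there is only one vector. In higher dimension, fix $i$ and let $\eta$ tend to any $\eta^*$ as in \eqref{exposed}. The weight of $\bX_i$ tends to infinity. From $z_i\le\eta_i^k/W_i$ we get $z_i/\eta_i\to0$. By block inversion, the $z_j$, $j\neq i$, converge to the corresponding quantities for the images of the $\bX_j$ in the quotient by $\R\bX_i$. The limit of \eqref{powercond} lies in $\cL$ and vanishes at $i$, so it comes from a linear form on the quotient. Thus, the $n-1$ images satisfy \eqref{powercond}. They are pairwise non-proportional by Step 2, so they form a basis by induction. Hence, $n=q+1$, a contradiction. This proves (a).

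\smallskip
{\it Step 5: proof of (b).} Assume that the model is $2$-fair. We take $\theta(\eta)=\eta$ and $\mu(\eta)=\log\eta$, so that $\kappa_2=1/\eta$ and $\kappa_3=-1/\eta^2$. Choose $i$ with $d_i\neq0$, so that the unit vector $\be_i$ has $Q\be_i\neq0$. Choose $\eta^*$ as in \eqref{exposed}. With $U=e^y$, equation \eqref{score} says that $F(y)=y+S(U)$, where
\begin{equation}\label{SU}
S\in\cL^\perp\qquad\text{and}\qquad Q(Ue^S)=0.
\end{equation}
For $U\in\cL$ this is solved by $S=0$, with Jacobian $x\mapsto Q(Ux)$ on $\cL^\perp$. The Jacobian is positive definite on the closed segment from $\one$ to $\eta^*$, because no non-zero vector of $\cL^\perp$ is supported on $\{i\}$. Thus, $S$ is analytic near this closed segment. By analytic continuation, $B_2$ vanishes on the segment without its endpoint $\eta^*$.

In \eqref{B12} we have $\partial_j=U_j\,\partial/\partial U_j$, evaluated at $U=\eta$. The operator $U_i^{-1}\partial_i^2$ has polynomial coefficients. Therefore only the terms with $\partial_i^3$ and $\partial_i^4$ can be unbounded as $\eta\to\eta^*$, and
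\begin{equation*}
B_2(\eta)=\left(\frac18-\frac16\right)\frac{1}{W_i^2\,\eta_i}\,\frac{\partial S}{\partial U_i}(\eta^*)+O(1).
\end{equation*}
Differentiating \eqref{SU} gives $Q\be_i+Q\big(\eta^*\,\frac{\partial S}{\partial U_i}(\eta^*)\big)=0$, so this derivative is not zero. Hence, $B_2$ is unbounded, a contradiction.
\EndProof}

\subsection{Canonical links}

\begin{theo}\label{canonical}
Consider a model with $b\equiv0$.
\begin{itemize}
\item[(a)] If it is $1$-fair, then $a''=2aa'$. For an EDF with canonical link, this means $V''=cV$ for a constant $c$.
\item[(b)] Conversely, every EDF with $V''=cV$ and canonical link is $1$-fair on the $2\times2$ main effects tariff with equal case weights.
\item[(c)] If the model is $2$-fair, then $a$ is constant. For an EDF with canonical link, this means that $V$ is affine.
\end{itemize}
\end{theo}

Besides the Gaussian and Poisson cases, $V''=cV$ holds for $V(x)=e^x$ and $V(x)=\sinh x$, which are variance functions; see Letac \cite{Letac}. The second order term is therefore needed. Geometrically, $1$-fairness under the canonical link says that $\cM$ is a minimal submanifold for the Fisher metric. The examples in (b) are then separable minimal hypersurfaces, a class discussed in Hoppe \cite[Section II]{Hoppe}. We do not use this interpretation.

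\medskip

{\Beweis\noindent
{\bf Proof of Theorem \ref{canonical}.}
We prove (a) and (c) together. Let the model be $j$-fair with $a\not\equiv0$, and set $\rho=a'/a^2$.

Suppose first that $\rho$ is constant. If $\rho\neq0$, then (F1) reduces the model to $a=-k/\eta$ and $v=\eta^{-k}$, with $k=1/\rho$. By Lemma \ref{power},
\begin{equation}\label{rho}
\text{a constant $\rho$ lies in $\{0,1\}$ if $j=1$, and it equals $0$ if $j=2$.}
\end{equation}
Both claims follow in this case.

Now suppose that $\rho$ is not constant. Then \eqref{ODE1} is impossible, and \eqref{ODE2} reads
\begin{equation*}
a''=(\alpha_1+\alpha_2)\,aa'+\alpha_3\,a^3.
\end{equation*}
By (F1), the solution with initial values $(a,a')=(1,\rho_0)$ is $j$-fair for infinitely many $\rho_0$. By (F2), it is $j$-fair for all $\rho_0\in\C$. If $\rho_0$ is a root of $2\rho_0^2=(\alpha_1+\alpha_2)\rho_0+\alpha_3$, this solution is $1/(1-\rho_0\eta)$, which has constant $\rho=\rho_0$. So both roots satisfy \eqref{rho}. Their sum is $(\alpha_1+\alpha_2)/2\in(0,3/2]$. Hence, the roots are $0$ and $1$. This gives $a''=2aa'$, and it excludes $j=2$.

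For an EDF with $\theta(\eta)=\eta$ we have $v=V(\mu)$, $a=V'(\mu)$ and $V''(\mu)/V(\mu)=a'/v^2$. The derivative of the last expression is $(a''-2aa')/v^2$. This gives the statements on $V$.

For (b), take unit weights and set $r=1/v$. Then $r''/r=a^2-a'$ is a constant $\gamma$. Order the cells so that $\cL=\{\eta_1+\eta_2=\eta_3+\eta_4\}$, and write $\eta_{1,2}=x\pm s$ and $\eta_{3,4}=x\pm\tilde s$. With $r_i=r(\eta_i)$ and $r_\bullet=\sum_ir_i$, we have $z_i=r_i-r_i^2/r_\bullet$ and $a(\eta_i)z_i=-r_i'(r_\bullet-r_i)/r_\bullet$. So \eqref{first} becomes
\begin{equation*}
\partial_x(r_1r_2)-\partial_x(r_3r_4)+(r_1'+r_2')(r_3+r_4)-(r_3'+r_4')(r_1+r_2)=0.
\end{equation*}
From $r''=\gamma r$ we get $r(x\pm s)=r(x)C_0(s)\pm r'(x)C_1(s)$, with $C_0^2-\gamma C_1^2=1$. Thus, the first two derivatives both equal $2r(x)r'(x)$, and the last two products both equal $4r(x)r'(x)C_0(s)C_0(\tilde s)$.
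\EndProof}

\subsection{Exponentials of canonical links}

\begin{theo}\label{exponential}
If a model with $b'=b^2$ and $b\not\equiv0$ is $2$-fair, then $a\equiv0$.
\end{theo}

{\Beweis\noindent
{\bf Proof of Theorem \ref{exponential}.}
Assume $a\not\equiv0$. By (F1) we may take $b=-1/\eta$ near $\eta_0=1$. If $a=cb$ with a constant $c\neq0$, then $v=\eta^{-(1+c)}$, which contradicts Lemma \ref{power}(a). So $a/b$ is not constant, and Lemma \ref{ODE} applies.

We first construct $2$-fair models on the unit disc, indexed by $\varepsilon\to0$, such that uniformly
\begin{equation}\label{family}
a_\varepsilon(\eta)=1-\omega\varepsilon^2\eta+o(\varepsilon^2),\qquad b_\varepsilon(\eta)=\frac{\varepsilon}{1-\varepsilon\eta},\qquad\text{with }0\le\omega<1.
\end{equation}
These are deformations of the Poisson log-link model $(a,b)=(1,0)$. We then show that no such deformation exists.

\smallskip
{\it Step 1: construction under \eqref{ODE1}.} Consider the system $a'=\alpha_0a(a+b)$, $b'=b^2$. By (F1), its solution with initial values $(1,\varepsilon)$ is $2$-fair for infinitely many $\varepsilon$, and by (F2) for all $\varepsilon$. For $\varepsilon=0$, Theorem \ref{canonical}(c) gives $\alpha_0=0$. So \eqref{family} holds with $\omega=0$.

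\smallskip
{\it Step 2: construction under \eqref{ODE2}.} With $A=a'$, we have the system
\begin{equation}\label{system}
a'=A,\qquad b'=b^2,\qquad A'=\alpha_1A(a+b)+\alpha_2a(A+b^2)+\alpha_3a(a+b)^2.
\end{equation}
Let ${\cal S}\subset\C^3$ be the Zariski closure of the points $(c\,a(\eta),c\,b(\eta),c^2a'(\eta))$, with $c\neq0$ and $\eta$ in the disc of the given model. By (F1) and (F2), every point of ${\cal S}$ is the initial value of a $2$-fair model. Theorem \ref{canonical}(c) then gives
\begin{equation}\label{boundary}
{\cal S}\cap\{b=0\}\subset\{A=0\}.
\end{equation}
The set ${\cal S}$ is irreducible, being the closure of a holomorphic image of a connected manifold. Its dimension is at least two because $a/b$ is not constant, and it is not $\C^3$ by \eqref{boundary}. So ${\cal S}=\{H=0\}$ for an irreducible polynomial $H$, which is homogeneous when $a,b,A$ have the weights $1,1,2$. The parametrized points form a union of solution curves of \eqref{system}. Hence, the derivative of $H$ along \eqref{system} vanishes on ${\cal S}$ and is a multiple of $H$. Solutions starting in ${\cal S}$ therefore stay in ${\cal S}$.

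By \eqref{boundary}, $H(a,0,A)$ is a non-zero multiple of $A^N$, with $N\ge1$. By homogeneity, $H$ has degree $N$ in $A$ with constant leading coefficient. The roots $\chi(\varepsilon)$ of $H(1,\varepsilon,\chi)=0$ are thus convergent Puiseux series with $\chi(0)=0$, and they are distinct for small $\varepsilon\neq0$. For small $b/a$, the surface ${\cal S}$ consists of the branches $A=a^2\chi(b/a)$. Inserting a branch into \eqref{system} gives
\begin{equation*}
2\chi^2+(\varepsilon-\chi)\,\varepsilon\frac{d\chi}{d\varepsilon}=\alpha_1(1+\varepsilon)\chi+\alpha_2(\chi+\varepsilon^2)+\alpha_3(1+\varepsilon)^2.
\end{equation*}
A Puiseux series satisfies $\varepsilon\,d\chi/d\varepsilon=O(\chi)$, so the left-hand side is $o(1)\chi$. Letting $\varepsilon\to0$ gives first $\alpha_3=0$, and then, on every branch,
\begin{equation*}
\chi(\varepsilon)=-\omega\varepsilon^2+o(\varepsilon^2),\qquad\omega=\alpha_2/(\alpha_1+\alpha_2)\in(0,1).
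\end{equation*}
Now $(1,0,0)$ is an equilibrium of \eqref{system}. The solutions starting at $(1,\varepsilon,\chi(\varepsilon))$ converge to it uniformly on the unit disc, and they stay in ${\cal S}$. So they satisfy $a_\varepsilon'=-\omega\varepsilon^2+o(\varepsilon^2)$ uniformly, which gives \eqref{family}.

\smallskip
{\it Step 3: contradiction.} The weights of the models \eqref{family} can be normalized such that
\begin{equation*}
\log v_\varepsilon(\eta)=(1+\varepsilon)\eta+\tfrac12(1-\omega)\varepsilon^2\eta^2+o(\varepsilon^2).
\end{equation*}
For small $\varepsilon$, the matrices ${\cal G}_{Wv_\varepsilon(\eta)}$ are invertible on a fixed ball around $0$ in $\cL_\C$, so \eqref{first} holds on that ball. Letting $\varepsilon\to0$ gives $z(We^\eta)\in\cL_\C$, and hence also $z(We^{(1+\varepsilon)\eta})\in\cL_\C$ on a smaller ball. Subtract this vector from \eqref{first}, divide by $\varepsilon^2$ and use \eqref{zexp}. In the limit,
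\begin{equation*}
\omega\,\eta\,z(We^\eta)+\tfrac12(1-\omega)\,K_{We^\eta}(\eta^2)\in\cL_\C.
\end{equation*}
Set $\eta=su$ with $u\in\cL$, apply $Q$, and multiply by $(\det{\cal G}_{We^{su}})^2$. This gives $sE_1(s)+s^2E_2(s)=0$ for small $s$, where $E_1$ and $E_2$ are finite sums of exponentials $e^{cs}$ with constant vector coefficients. The functions $s^je^{cs}$ are linearly independent, so $E_2\equiv0$. At $s=0$ this says $QK(u^2)=0$, because $\omega\neq1$. The squares $u^2$ span the range of $K$, and the self-adjoint operator $K$ maps its range onto itself. Hence, ${\rm range}(K)\subset\cL$, which contradicts \eqref{range}.
\EndProof}

\section{Actuarial fairness}

We identify GLMs that differ by an affine transformation of the response or of the link, since these do not affect fairness.

\begin{theo}\label{main}
If the SC rule of a non-saturated tariff is fair, then the GLM is one of the following.
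\begin{itemize}
\item[(a)] The Gaussian model with identity link. It is fair for every tariff.
\item[(b)] The Poisson model with log link. It is fair for some non-saturated tariffs. However, for given covariates with $n>q+1$, the case weights for which it is fair lie in a proper algebraic subset of $\R^n$.
\end{itemize}
Among the remaining GLMs on a non-saturated tariff, the Poisson model with identity link is not fair at any $\varphi$. For every other one, there are a true mean vector and a constant $c>0$ such that
\begin{equation}\label{lower}
\max_{1\le i\le n}\big|\E[\hmu_i]-\E[Y_i]\big|~\ge~c\,\varphi^2\qquad\text{for all sufficiently small $\varphi$.}
\end{equation}
We may replace $\varphi^2$ by $\varphi$ if $g$ is not one of the links of Theorem \ref{link}, or if $g=h$ and $V''/V$ is not constant.
\end{theo}

{\bf Discussion of Theorem \ref{main}:}
\begin{itemize}
\item The weighted biases add up to zero by the balance property. Under \eqref{lower}, some cell therefore pays more than its expected loss, and its contribution is not smaller than its own loss in convex order. By \eqref{bias}, the transfer per unit of exposure is $O(\varphi)$, so it does disappear in the limit.

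\item Tweedie's family $V(x)=x^p$ with $p>1$, $p\neq2$ and log link is unfair at {\it every} $\varphi$. Multiplying all claims by $c>0$ preserves $\cM$, rescales the solutions of \eqref{SC}, and turns $\varphi$ into $c^{2-p}\varphi$. So fairness at one dispersion would give fairness at all of them.

\item In general, the sequence $\varphi\to0$ cannot be replaced by a single value. Take the $2\times2$ main effects tariff with logit link and one Bernoulli response per cell, and use limits of fitted values where the MLE does not exist. The two diagonal tables have equal probability and are fitted by $\frac12\one$. Every other table is the only point of $[0,1]^4$ with its margins, so it is fitted by itself. This pool of four is fair, whereas its large replicas are not.
\end{itemize}

{\Beweis\noindent
{\bf Proof of Theorem \ref{main}.}
Assume that the SC rule is $2$-fair. By Theorem \ref{link}, $(a,b)$ is a $2$-fair model with $b'=b^2$. If $b\equiv0$, the link is canonical and $V$ is affine by Theorem \ref{canonical}(c). If $b\not\equiv0$, then $\mu$ is affine by Theorem \ref{exponential}, and $V(\mu)=\mu'f$ is affine and not constant. The variance function determines the EDF. So we have the Gaussian model with identity link, or the Poisson model with log or identity link. In all other cases $B_1(\eta)$ or $B_2(\eta)$ is non-zero for some $\eta$, and \eqref{bias} gives \eqref{lower}. The last sentence of the theorem follows in the same way from Theorems \ref{link} and \ref{canonical}(a).

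\smallskip
{\it Poisson model with identity link.} Here $N_i=W_iY_i/\varphi$ are Poisson counts, and $\cM=\cL\cap(0,\infty)^n$. Assume fairness at $\varphi$. Let $T$ be the matrix whose $j$-th column is $W_j/\varphi$ times the value of $\hmu$ when the only claim falls into cell $j$. Then $T$ has non-negative entries and range in $\cL$. The balance property gives $\langle\one,Tx\rangle=\langle\one,x\rangle$ for all $x$, and $0\le W_i\hmu_i\le\varphi\sum_jN_j$. Under the true mean $sx$, with $x\in\cM$ and $s\to0$, we thus have $\E[\hmu]=sTx+O(s^2)$. Fairness implies that $T$ fixes $\cL$, and in particular $T\one=\one$. For $u\in\cL$, Jensen's inequality gives $T(u^2)\ge(Tu)^2=u^2$. Both sides have the same weighted sum, so $u^2=T(u^2)\in\cL$. This contradicts \eqref{squares}.

\smallskip
{\it Cases (a) and (b).} In (a), $\hmu=(I-Q)Y$ is unbiased. For (b), a classical fair example is the complete two-factor main effects tariff with product weights $W_{kl}=W'_kW''_l$. There, $W_{kl}\hmu_{kl}/\varphi=N_{k\bullet}N_{\bullet l}/N_{\bullet\bullet}$, with $0/0=0$. Given the total count, the row and column counts are independent multinomial vectors, which gives unbiasedness. For a general tariff, \eqref{first} at $\eta=0$ requires $z(W)\in\cL$. After multiplication by $\det{\cal G}_W$, this is a polynomial condition on $W$. If it held for all $W$, then \eqref{zexp} would give ${\rm range}(K)\subset\cL$, contradicting \eqref{range}. This completes the proof.
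\EndProof}

W\"uthrich \cite[Theorem 5.1]{W} ranks the SC method ahead of the SPP method in forecast accuracy. For fairness, the order can be the opposite. Recall that SPP shifts the intercept of the unconstrained MLE until the balance property holds.

\begin{cor}\label{SPP}
Consider Tweedie's family with $p>1$ and log link, which includes the gamma model. Take a complete two-factor main effects tariff with at least two levels per factor and product weights. The SPP rule has bias $O(\varphi^2)$ at every true mean vector, whereas the SC rule has bias of exact order $\varphi$ at some true mean vector.
\end{cor}

{\Beweis\noindent
{\bf Proof of Corollary \ref{SPP}.}
The function $f(\eta)=e^{(p-1)\eta}$ is not affine, so Theorem \ref{link} gives the claim on the SC rule. Let $F$ now denote the unconstrained fit. We have $a\equiv1$, and the weights $w=Wv(\eta)=We^{(2-p)\eta}$ have product form. Hence, $z_{kl}(w)=1/w_{k\bullet}+1/w_{\bullet l}-1/w_{\bullet\bullet}$, which lies in $\cL$. By (F3), the quadratic Taylor term of $F$ has mean zero. The SPP fit is
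\begin{equation*}
F(y)+\langle\one,y-F(y)\rangle\,\frac{F(y)}{\langle\one,F(y)\rangle}.
\end{equation*}
The linear terms of the two factors in the correction depend on $(I-\Pi)\zeta$ and $\Pi\zeta$, respectively, so they are uncorrelated. The quadratic term of the SPP fit therefore has mean zero as well. The proof of Lemma \ref{expansion} applies to this rule and gives the claim.
\EndProof}

\section{Conclusions}

The balance property makes a fitted GLM a full allocation of the pool's loss, but it rarely makes it an actuarially fair one. On a non-saturated tariff, fairness of the SC rule in large pools singles out the Gaussian linear model and the Poisson log-linear model. A binding side constraint always creates a cross-subsidy of first order. A canonical link can remove this order only if $V''=cV$, and it can remove the next one only if $V$ is affine.

We have not listed the fair Poisson tariffs, nor the exceptional small pools that are fair at a single dispersion. Our results also concern a fixed number of cells. The size of the cross-subsidies in tariffs that grow with the pool is a natural next question.

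\end{document}
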